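# A Sharp Edit Threshold for Undetectable Watermarks from Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic automata were recently proposed as a common framework for language model watermarks. The framework contains a scheme that is robust to edits and a different scheme that is undetectable. We prove that no automaton of polynomial size has both properties at constant entropy per token. For every constant $\varepsilon>0$, one efficient channel that edits an $\varepsilon$ fraction of the tokens, without reading the text, erases the watermark of every undetectable automaton from uniform text over a fixed alphabet. The erasure is statistical and requires no assumption. More generally, an automaton with $S$ states that survives edit rate $\varepsilon$ on $n$ tokens from an alphabet of size $q$ can be detected without the key in time $(nS)^{O(\log(2q/\varepsilon)/\varepsilon)}$. Under the noisy $k$-XOR assumption, this exponent is optimal up to a factor $O(1+\log_q(1/\varepsilon))$, and undetectable robust automata exist exactly when $\varepsilon=o(\log q)$. The main tool is an edit channel whose singular values obey a power law with an exponent independent of the text length.

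## 1 Introduction

A watermark for a language model should be invisible to anyone without the key, and it should remain visible to the key holder after the text is edited. Wang & Shang (2025) study these goals through *probabilistic automata* (PAs). The key describes an automaton, and a random walk on that automaton supplies the noise used to sample tokens. The framework suits edits well, since the edit distance between a text and an automaton can be computed by dynamic programming.

They give two schemes. The first, WEPA, extends the cyclic key of Kuditipudi et al. (2024) and is robust to edits, but it has no undetectability guarantee. The second hides sparse noisy parities to obtain undetectability, but it has no guarantee under edits. This leaves open whether a single automaton can do both.

There is reason to expect that one can. A parity of $O(\log\lambda)$ bits keeps an inverse-polynomial bias under independent substitutions at any constant rate below $1/2$, so the second scheme already has the structure needed to tolerate constant noise. Outside the automaton framework, undetectable watermarks that survive a constant rate of edits exist over the binary alphabet under the permuted codes conjecture (Christ et al., 2025). An impossibility proof must therefore use both the loss of synchronization and the bound on the number of states. It must also produce a *polynomial-time* distinguisher, since the sparse-parity scheme is broken in quasipolynomial time anyway.

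We answer the question in the negative and locate the threshold. Our contributions are as follows.

- **A universal attack.** We construct an oblivious edit channel, of any constant rate, that erases every undetectable watermark generated by a polynomial-size PA on uniform text over a fixed alphabet (Theorem 4). After the attack, even an unbounded detector holding the key has negligible success. The result covers every generator that carries $O(\log\lambda)$ bits of memory between tokens.
- **A length-independent spectral bound.** Up to squared error $n\tau$, the information that passes through the channel lies in the span of $\tau^{-O(1)}$ explicit functions (Theorem 2). One consequence is that no weak pseudorandom function is stable under edits (Corollary 5), although sparse parities are stable under substitutions.
- **A matching construction.** Under the noisy $k$-XOR assumption, polynomial-size automata can be both undetectable and robust whenever $\varepsilon=o(\log q)$ (Theorem 6 and Corollary 7). For constant $q$ and $\varepsilon$, the best security exponent lies between $\Omega(\log q/\varepsilon)$ and $O(\log(2q/\varepsilon)/\varepsilon)$.

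## 2 Related work

**Watermarking of language models.** Early schemes hash a few preceding tokens (Kirchenbauer et al., 2023) or follow a cyclic key (Kuditipudi et al., 2024). Undetectability was introduced by Christ, Gunn & Zamir (2024). Christ & Gunn (2024) combined it with robustness through pseudorandom codes. Golowich & Moitra (2024) build such codes from noise-stable weak pseudorandom functions, and they handle a constant edit rate over polynomial-size alphabets. Over the binary alphabet, Christ et al. (2025) handle a constant edit rate, and Huang et al. (2026) handle a polynomially small rate from standard assumptions. Christ et al. (2025) also give a quasipolynomial attack on constructions based on predicates that are stable under substitutions. Corollary 5 gives a polynomial attack when stability under edits is required.

**Limits of watermarking.** Zhang et al. (2024) remove watermarks by a random walk that may rewrite the whole text. Garg et al. (2025) separate pseudorandom codes from generic cryptographic oracles.

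The closest work is that of Wang, Wang, Yu & Zheng (2026). They determine when codes for random deletions can be converted into codes for edits in a fully black-box way. In our range of edit rates, their threshold is also $\varepsilon=o(\log q)$. Their lower bound is an oracle separation whose distinguisher uses polynomial-space computation, so it does not exclude a scheme based on a concrete assumption such as noisy parity. Ours holds in the standard model with a polynomial-time distinguisher, and instead restricts the generator's memory. Our construction uses their layout of packets hidden at random positions.

**Probabilistic automata.** Kearns et al. (1994) showed that automata can generate noisy parities. Sharan et al. (2018) showed that bounded mutual information between past and future makes short windows sufficient for prediction on average. Our notion of cut dependence is a $\chi^2$ analogue of their parameter. Short windows do not suffice here, because a watermark may have only an inverse-polynomial signal per token.

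**Edit distance and multiscale channels.** Fourier analysis of noise combined with shifts goes back to Khot & Naor (2006). Deletions at many scales were used against locally decodable codes by Blocki et al. (2021). Wang, Wang, Yu & Zheng (2026) analyze a multiscale burst channel by multiplying anti-concentration bounds across gaps, and the first stage of our channel is of the same kind. They bound the squared Hilbert–Schmidt norm in degree $j$ by $(Cq(1+\log n)^2)^j$. In our argument, such a bound would give a distinguisher running in time $\lambda^{O(\log\log\lambda)}$, which is consistent with undetectability. We remove the dependence on $n$ with a further stage that we call *flooding*. Its analysis uses the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

## 3 Preliminaries

We write $\lambda$ for the security parameter, $n$ for the length of a response, and $x_{i:j}=(x_i,\dots,x_j)$. Logarithms are in base two. Edit distance counts insertions, deletions and substitutions at unit cost, and $\mathrm{TV}$ denotes total variation distance.

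The *uniform model* on $q$ tokens samples each token independently and uniformly from a subset $[q]$ of the vocabulary. Its output distribution is $U$, and its entropy is $\log q$ bits per token. The vocabulary itself may be much larger than $q$.

**Definition 1 (PA-based watermarking scheme).** A scheme with $S$ states consists of a key generator, a decoder $\Gamma$ and a detector. Each key $\mathsf{sk}$ specifies a probabilistic automaton with at most $S$ states, which is restarted for each response. At step $i$, the automaton makes a random transition and emits noise $\xi_i$. The next token is $\Gamma(\xi_i,\mathsf{Model}(x_{1:i-1}))$, and it must have positive probability under the model.

The automaton may be non-deterministic, and its transitions may depend on the key in any way. We count only the states carried between tokens, so the subordinate automata of Wang & Shang (2025) are free. We write $\mu_{\mathsf{sk}}$ for the law of a watermarked response of the uniform model.

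**Definition 2 (Undetectability and soundness).** A scheme is *undetectable* if no polynomial-time adversary, querying models of its choice, distinguishes watermarked from unwatermarked responses with non-negligible advantage. It is *sound* if $\max_y\Pr_{\mathsf{sk}}[\mathsf{Detect}_{\mathsf{sk}}(y)=\mathsf{true}]$ is negligible.

By a hybrid over the queries, this notion of undetectability is equivalent to the chosen-prompt game of Wang & Shang (2025).

**Definition 3 (Robustness).** A scheme is *$\varepsilon$-robust on $q$ tokens* if the following holds for all large $\lambda$. For every key-independent channel that makes at most $\varepsilon n$ edits, the detector accepts the edited version of $x\sim\mu_{\mathsf{sk}}$ with probability at least $2/3$.

This requirement is weaker than robustness to worst-case edits, which makes the impossibility result stronger. Our attack is moreover *oblivious*: it draws its edit script without seeing the text.

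**Definition 4 (Cut dependence).** For a distribution $\mu$ on $[q]^n$ and $0<i<j\le n$, let
$$
R_{ij}(x)=\frac{\mu(x_{1:j})}{\mu(x_{1:i})\,\mu(x_{i+1:j})},\qquad \kappa(\mu)=\max_{i,j}\ \mathbb E_{x\sim\mu}R_{ij}(x),
$$
where each term in the ratio is the marginal on the indicated positions. For $n=1$, set $\kappa(\mu)=1$.

Our proofs use automata only through the first part of the following lemma.

**Lemma 1.** *A scheme with $S$ states has $\kappa(\mu_{\mathsf{sk}})\le S$. If $\mu$ is a concatenation of independent fixed-length blocks, each a uniform string followed by an arbitrary randomized tag of $t$ tokens, then $\kappa(\mu)\le q^t$.*

## 4 Constructing a universal edit attack

Fix $n\ge1$, $q\ge2$ and $\varepsilon\in(0,1]$, and let $\eta=1/\lceil7/\varepsilon\rceil$. Define integer scales by
$$
L_0=1,\qquad K_r=(3qL_r/\eta)^{2^r},\qquad L_{r+1}=K_r^{10}L_r ,
$$
and choose $R$ with $L_R\le n<L_{R+1}$. An *$r$-block* is an interval in the partition of the positions into consecutive intervals of length $L_r$.

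Fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ for functions on $[q]$ under the uniform measure. Each basis function satisfies $|\chi_c|\le\sqrt q$. A *monomial* of degree $k$ is a product $\prod_{l=1}^k\chi_{c_l}(x_{i_l})$ with $i_1<\dots<i_k$ and all $c_l\neq0$. Its *gaps* are $g_l=i_l-i_{l-1}$, where $i_0=0$.

### 4.1 The channel

The channel $T=T_{n,q,\varepsilon}$ has three stages.

1. **Bursts.** Before each token, and for each $j\ge0$, insert an independent $\mathrm{Poisson}(p_j)$ number of bursts of $2^j$ uniform tokens, where
$$p_j=\frac{\eta\,2^{-j}}{(j+1)(j+2)}.$$
Keep the first $n$ tokens.
2. **Noise.** Replace each token by a uniform one with probability $\eta$.
3. **Flooding.** Pad with uniform tokens to the least multiple $n'\geq n$ of $L_R$. Apply $\mathsf F_{R-1},\dots,\mathsf F_0$ in this order, and keep the first $n$ tokens.

The map $\mathsf F_r$ acts independently on each $(r+1)$-block, viewed as a sequence of $K^{10}$ many $r$-blocks, where $K=K_r$. Let $\phi$ be the vector of all monomials of degree between $1$ and $2^r$ on an $r$-block. It has at most $(qL_r)^{2^r}\le K$ entries, each bounded by $K$. The map has two steps.

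- *Shift.* Draw $s$ uniformly from $\{0,\dots,K^9-1\}$. Insert $s$ uniform $r$-blocks at the front and delete the last $s$.
- *Overwrite.* Split the sequence into *segments* of $K^8$ consecutive $r$-blocks. For each segment, draw a vector $\theta$ whose entries are independent with density $K^2\cos^2(\pi K^2t/2)$ on $|t|\le K^{-2}$. Replace each $r$-block of the segment, independently with probability $1/K$, by a sample with density $1+\theta\cdot\phi$ relative to uniform.

Since $|\theta\cdot\phi|\le1$, the last density is valid and can be sampled by rejection. Every $K_r$ that is used is at most $n$. Thus $T$ is efficient and oblivious.

Its edit script has expected length at most $\varepsilon n$. The first stage inserts $\eta n$ tokens in expectation and deletes as many, and the second stage costs $\eta n$. The maps $\mathsf F_r$ cost at most $\sum_r3n'/K_r\le2\eta n$, because $n'\le2n$. Restricting both strings to their first $n$ tokens at most doubles this cost. The total is at most $7\eta n$.

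The stages have different roles. Noise damps monomials of high degree, and bursts blur the exact lengths of gaps. Neither removes statistics such as the number of ones in a long interval, which exist at every scale. Flooding hides these statistics beneath a small bias that the detector does not know.

### 4.2 What survives the channel

Let $v_1,\dots,v_n$ be an orthonormal basis of $\mathbb R^n$, with weights $\sigma_1,\dots,\sigma_n\ge0$. A *letter* is a pair $(j,c)\in[n]\times[q-1]$. To a word $a=(j_1,c_1)\cdots(j_k,c_k)$ we associate
$$
\sigma(a)=\prod_{l=1}^k\sigma_{j_l},\qquad
P_a(x)=\sum_{0=i_0<i_1<\dots<i_k\le n}\ \prod_{l=1}^k v_{j_l}(i_l-i_{l-1})\,\chi_{c_l}(x_{i_l}).
$$
Each $P_a$ can be evaluated in polynomial time by dynamic programming.

For a channel $\mathsf C$ and a uniform input $X$, define
$$\|f\|_{\mathsf C}^2=\mathbb E\big[\,\mathbb E[f(X)\mid \mathsf C(X)]^2\,\big].$$
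Other norms and inner products of functions are taken under the uniform measure.

**Theorem 2.** *Let $p=C\log(2q/\varepsilon)/\varepsilon$ for a large absolute constant $C$. There are an efficiently computable basis and weights such that $(q-1)\sum_j\sigma_j^p\le\frac12$ and, for every $f:[q]^n\to\mathbb R$,*
$$
\|f-\mathbb Ef\|_T^2\ \le\ n\sum_{a\neq\varnothing}\sigma(a)\,\langle f,P_a\rangle^2. \tag{1}
$$

The proof is in Appendix B.2. The bound on the weights gives $\sum_a\sigma(a)^p\le2$. Hence at most $2\tau^{-p}$ words have weight above $\tau$, however long the text is.

## 5 Limits of PA-based watermarking schemes

**Erasure or detection.** Theorem 2 does not immediately apply to a watermark, because the density of $\mu_{\mathsf{sk}}$ can have exponentially large norm. To handle this, we cut each word into pieces of inverse-polynomial weight. There are only polynomially many such pieces, so a distinguisher can test all their first and second moments. If the tests pass, bounded cut dependence controls every longer word.

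**Theorem 3.** *Given $\kappa\ge1$ and $\gamma\in(0,1)$, there is an algorithm with time and sample complexity $(2n\kappa/\gamma)^{O(p)}$ that behaves as follows on independent samples from $\mu$.*

1. *If $\mu=U$, it reports a watermark with probability at most $\gamma$.*
2. *If $\kappa(\mu)\le\kappa$ and $\mathrm{TV}(T\mu,TU)>\gamma$, it reports a watermark with probability at least $1-\gamma$.*

The proof is in Appendix B.3. The algorithm needs no information about the scheme beyond the bound $\kappa$. Our main result follows.

**Theorem 4.** *Consider a sound PA-based scheme with $S$ states.*

1. *Suppose that $q$ and $\varepsilon$ are constants, that $n$ and $S$ are polynomial in $\lambda$, and that the scheme is undetectable. Then*
$$\mathbb E_{\mathsf{sk}}\,\mathrm{TV}(T\mu_{\mathsf{sk}},TU)\le\mathrm{negl}(\lambda),$$
*and the detector accepts the attacked text with negligible probability.*
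2. *For any $q$ and $\varepsilon$, suppose that the scheme is $\varepsilon$-robust on $q$ tokens. Then it can be distinguished from the unwatermarked model with advantage at least $1/3$ in time $(2nS)^{O(\log(2q/\varepsilon)/\varepsilon)}$.*

*Both statements hold for any scheme whose responses are independent and identically distributed given the key and satisfy $\kappa(\mu_{\mathsf{sk}})\le S$.*

By Lemma 1, the theorem also applies to schemes that follow each random block with a tag of $O(\log\lambda)$ bits, even if computing the tag takes unlimited time and space.

**Weak pseudorandom functions.** A keyed family $f_{\mathsf{sk}}:[q]^n\to\{\pm1\}$ is *weakly pseudorandom* with noise $\nu$ if uniform inputs, labeled by $f_{\mathsf{sk}}$ with each label flipped with probability $\nu$, are computationally indistinguishable from randomly labeled inputs.

**Corollary 5.** *Let $q$, $\varepsilon$ and $\nu\in[0,1/2)$ be constants, and let $n$ be polynomial in $\lambda$. Every such family satisfies*
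$$\mathbb E_{\mathsf{sk}}\,\mathbb E\,\big|\mathbb E[f_{\mathsf{sk}}(X)\mid T(X)]\big|\le\mathrm{negl}(\lambda).$$

Thus even the key holder cannot predict $f_{\mathsf{sk}}(X)$ from the edited input with inverse-polynomial advantage.

**The threshold.** The dependence on $q$ and $\varepsilon$ in Theorem 4 is nearly optimal.

**Theorem 6 (Abridged).** *Let $q\le\mathrm{poly}(\lambda)$ be a power of two, let $\varepsilon\le1/4$, and suppose that $\log q/\varepsilon$ exceeds a large constant. There is a sound scheme with $n,S\le\lambda^{O(1)}$ that is $\varepsilon$-robust on $q$ tokens. Distinguishing it from the unwatermarked model is at least as hard as noisy $k$-XOR with $k=\Omega(\min\{\log q/\varepsilon,\log\lambda\})$.*

Appendix C contains the assumption, the full statement and the proof. For constant $q$ and $\varepsilon$, the scheme withstands $\lambda^{\Omega(\log q/\varepsilon)}$ queries. This matches the exponent in Theorem 4 up to a constant factor whenever $q\ge(1/\varepsilon)^{\Omega(1)}$.

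**Corollary 7.** *Let $q(\lambda)\le\mathrm{poly}(\lambda)$ be a power of two and let $0<\varepsilon(\lambda)\le1/4$, both efficiently computable. Under Assumption 11(a), a sound, undetectable PA-based scheme with polynomial $n$ and $S$ that is $\varepsilon$-robust on $q$ tokens exists if and only if $\varepsilon=o(\log q)$. The "only if" direction is unconditional.*

## 6 Conclusion

At constant entropy per token, a polynomial-size probabilistic automaton cannot be both undetectable and robust to a constant rate of edits. The obstruction is the amount of information that the generator carries across a cut in the text. Any stateless scheme with both properties must have superpolynomial cut dependence, whatever assumption it rests on. Under noisy $k$-XOR, the obstruction disappears on uniform text as soon as the edit rate tends to zero or the entropy per token grows.

## A Limitations

The attack is analyzed on the uniform model. This refutes any robustness guarantee stated for all models of sufficiently large constant entropy, but it does not show that the same channel removes watermarks from natural language. The constants are large, and we make no empirical claim.

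The construction in Theorem 6 is meant to show that the threshold is sharp. Its undetectability holds for all models, while its robustness is proved for the uniform model and for channels that see one response. For fixed $q$ and small $\varepsilon$, a factor $\log(1/\varepsilon)$ remains between the two exponents.

## B Proof of technical results

### B.1 Proof of Lemma 1

Write $u=x_{1:i}$ and $v=x_{i+1:j}$. Then $\mathbb E_\mu R_{ij}$ is the squared Frobenius norm of the matrix $\mu(u,v)/\sqrt{\mu(u)\mu(v)}$. By Cauchy–Schwarz, this matrix has operator norm at most one. Its squared Frobenius norm is therefore at most its rank. For an automaton under the uniform model, $u$ and $v$ are independent given the state after step $i$, so the rank is at most $S$.

For tagged blocks, only the block containing the cut contributes to $R_{ij}$. If the part of that block to the right of the cut lies within the tag, the rank is at most $q^t$. Otherwise, write the left part as $u$ and the right part as $(v,z)$, where $z$ is a possibly empty prefix of the tag. Since $u$ and $v$ are independent,
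$$
\mathbb E_\mu R_{ij}=\sum_{u,v,z}\mu(u)\mu(v)\frac{\mu(z\mid u,v)^2}{\mu(z\mid v)}\le\sum_{v,z}\mu(v)\le q^t. \qquad\square
$$

### B.2 Proof of Theorem 2

We use four elementary properties of conditional expectation.

- **(F1)** $\|\cdot\|_{\mathsf C}$ is a seminorm bounded by $\|\cdot\|$, and post-processing the output of $\mathsf C$ cannot increase it.
- **(F2)** If $\mathbb Ef=0$ and $c$ is constant, then $\|c+f\|_{\mathsf C}^2=c^2+\|f\|_{\mathsf C}^2$.
- **(F3)** The quadratic form of a product of independent channels is the tensor product of their forms. Hence upper bounds in the positive semidefinite order tensorize, and mean-zero functions of different factors are orthogonal.
- **(F4)** If $\mathsf C_1$ preserves the uniform distribution and $g(z)=\mathbb E[f(X)\mid\mathsf C_1(X)=z]$, then $\|f\|_{\mathsf C_2\circ\mathsf C_1}=\|g\|_{\mathsf C_2}$.

Call a nonconstant monomial on an $(r+1)$-block *simple* if it lies within one $r$-block and has degree at most $2^r$.

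**Lemma 8 (Flooding at one scale).** *If $f$ is a linear combination of simple monomials on one $(r+1)$-block, then $\|f\|_{\mathsf F_r}\le\delta_r\|f\|$, where $\delta_r=6/K_r$.*

*Proof.* Put $K=K_r$, $w=K^8$, $h=K^9$ and $\rho=1/K$. Write $f=\sum_ic_i\cdot\phi(X_i)$, where the $X_i$ are the $r$-blocks. Then $\|f\|$ is the Euclidean norm $|c|$.

*The shift.* The shifted string is uniform and independent of $s$. By (F4), the shift replaces $c_i$ by
$$\bar c_i=\frac1h\sum_{s=0}^{h-1}c_{i-s},$$
where $c_i=0$ for $i\le0$. We have $|\bar c|\le|c|$. The differences $\bar c_{i+1}-\bar c_i=(c_{i+1}-c_{i+1-h})/h$ form a sequence of norm at most $2|c|/h$.

Let $\tilde c$ be obtained by averaging $\bar c$ over each segment. On a segment of length $w$, the distance from a sequence to its average is at most $w$ times the norm of its differences. Therefore
$$|\tilde c|\le|c|,\qquad|\bar c-\tilde c|\le 2w|c|/h=2|c|/K .$$
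By (F1), the part $\bar c-\tilde c$ contributes at most $2|c|/K$.

*The overwrite.* Consider one segment, with uniform input $X_1,\dots,X_w$ and output $Y$. Given $\theta$, the density of $Y$ relative to uniform is
$$\ell_\theta(y)=\prod_{i=1}^w\big(1+\rho\,\theta\cdot\phi(y_i)\big).$$
Let $\phi_e$ be an entry of $\phi$. It has mean zero, so an overwritten block contributes nothing to the following expectation:
$$
\begin{aligned}
\mathbb E\Big[\sum_i\phi_e(X_i)\mathbf 1_{Y=y}\ \Big|\ \theta\Big]
&=U(y)\sum_i(1-\rho)\phi_e(y_i)\prod_{l\ne i}\big(1+\rho\,\theta\cdot\phi(y_l)\big)\\
&=U(y)\,\frac{1-\rho}{\rho}\,\partial_{\theta_e}\ell_\theta(y).
\end{aligned}
$$
The density $\psi$ of $\theta$ vanishes on the boundary of its support. Integrating by parts against $\psi$ gives
$$
\mathbb E\Big[\sum_i\phi(X_i)\ \Big|\ Y\Big]=-\frac{1-\rho}{\rho}\ \mathbb E[\nabla\ln\psi(\theta)\mid Y].
$$
The entries of $\nabla\ln\psi(\theta)$ are independent, with mean zero and variance $\pi^2K^4$. For any vector $d$, Jensen's inequality shows that the conditional expectation of $\sum_id\cdot\phi(X_i)$ has norm at most $\pi K^3|d|$. The function itself has norm $\sqrt w\,|d|=K^4|d|$.

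Different segments are orthogonal by (F3). Thus $\tilde c$ contributes at most $\pi|c|/K$, and the lemma follows from $2+\pi\le6$. $\square$

The next lemma combines all scales into a bound that factors over gaps. Define
$$\beta_r=\exp\big(-\eta(3/2)^r/28\big),\qquad D(g)=\beta_r\quad\text{for }L_r\le g<L_{r+1}.$$

**Lemma 9.** *Let $\mathsf C$ consist of the noise and flooding stages. For every mean-zero function $f=\sum_\alpha\hat f(\alpha)\alpha$ on $[q]^n$, expanded in monomials,*
$$\|f\|_{\mathsf C}^2\le n\sum_\alpha\hat f(\alpha)^2\prod_lD(g_l(\alpha)).$$

*Proof.* For a monomial $\alpha$ of degree $k$, let $n_r$ be the number of $r$-blocks that meet its support. For $r<R$, let $s_r$ be the number of $(r+1)$-blocks on which its restriction is simple. Set $s^*=\max_{r<R}3^rs_r$, with $s^*=0$ if $R=0$.

*Step 1: counting blocks.* An occupied $(r+1)$-block is simple, or contains at least two occupied $r$-blocks, or contains more than $2^r$ points of the support. Hence
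$$n_{r+1}\le s_r+n_r/2+k/2^r.$$
Let $Z=\sum_{r=0}^R(3/2)^rn_r$. Since $n_0=k$, summing the recurrence gives
$$Z\le k+\tfrac32\sum_{r<R}(3/2)^rs_r+\tfrac34Z+6k\le7k+3s^*+\tfrac34Z .$$
Thus $Z\le28k+12s^*$.

If $g_l\ge L_r$, then $i_l$ is the first point of the support in its $r$-block. So at most $n_r$ gaps are at least $L_r$. All gaps are smaller than $L_{R+1}$, and therefore
$$\prod_lD(g_l)\ \ge\ e^{-\eta Z/28}\ \ge\ e^{-\eta k-s^*}. \tag{2}$$

*Step 2: one scale on the whole string.* On a single $(r+1)$-block, write a function as $c+f'+f''$. Here $c$ is constant, $f'$ contains the simple monomials, and $f''$ contains the rest. By (F1), (F2), Lemma 8 and Cauchy–Schwarz,
$$
\|c+f'+f''\|_{\mathsf F_r}^2\le c^2+(\delta_r\|f'\|+\|f''\|)^2\le c^2+(1+\delta_r)\big(\delta_r\|f'\|^2+\|f''\|^2\big).
$$
The definition of the scales gives $K_r\ge(6/\eta)^{3^r}$, so $\delta_r\le\min\{\eta,e^{-3^r}\}$. Tensorizing by (F3), every function $g$ on the padded string satisfies
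$$\|g\|_{\mathsf F_r}^2\le\sum_\alpha\hat g(\alpha)^2\,e^{\eta\deg\alpha-3^rs_r(\alpha)}. \tag{3}$$

*Step 3: every scale bounds the full stage.* We claim that the flooding stage is a post-processing of $\mathsf F_r$ for each $r<R$. The maps at smaller scales are applied after $\mathsf F_r$, so only the larger scales need attention.

Fix the randomness of the larger scales, which is independent of the input. Each $(r+1)$-block that they output is then either a fixed string or a copy of an input $(r+1)$-block, and no input block is copied twice. The map $\mathsf F_r$ acts independently and identically on $(r+1)$-blocks. We may therefore apply it to the input first, then rearrange the blocks, and apply it separately to the fixed strings. This proves the claim. By (F1), the bound (3) holds for the whole flooding stage, for every $r<R$.

*Step 4: choosing a scale.* By (F4), the noise stage multiplies $\hat f(\alpha)$ by $(1-\eta)^{\deg\alpha}$. If $R=0$, the lemma now follows from (2). Otherwise, split the monomials into $R$ classes according to a scale at which $s^*$ is attained. Apply (3) to each class at its own scale. The triangle inequality and Cauchy–Schwarz give
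$$\|f\|_{\mathsf C}^2\le R\sum_\alpha\hat f(\alpha)^2e^{-\eta\deg\alpha-s^*(\alpha)}.$$
The lemma follows from (2) and $R\le n$. $\square$

It remains to analyze the bursts. Let $G_g$ be the position of the $g$-th input token after the insertions and before truncation. This is a strictly increasing random walk. Define $n\times n$ matrices
$$M(g',g)=\Pr[G_g=g'],\qquad A=M^{\mathsf T}DM,$$
where $D$ is the diagonal matrix with entries $D(g')$.

**Lemma 10.** *With $p$ as in Theorem 2, $\operatorname{tr}A^p\le1/(4q)$.*

*Proof.* Write $G_g=g+\sum_j2^jN_j$, where the $N_j\sim\mathrm{Poisson}(gp_j)$ are independent. Given $N_0,\dots,N_{j-1}$, the event $G_g=z$ permits at most one parity of $N_j$. Either parity has probability at most $(1+e^{-2gp_j})/2$.

Let $J$ be the largest index with $gp_J\ge1$, or $J=-1$ if there is none. Then $J\le\log g$, and $gp_j\ge2^{J-j}$ for $0\le j\le J$. Using also $gp_{J+1}<1$, we obtain
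$$
\max_z\Pr[G_g=z]\le2^{-(J+1)}\prod_{i\ge0}\big(1+e^{-2^{i+1}}\big)\le\frac{2(\log g+3)^2}{\eta g}.
$$
Put $u_r=\log(3qL_r/\eta)$, and let $\Pi_r$ project onto the coordinates below $L_r$. Since $G_g\ge g$,
$$\operatorname{tr}(M^{\mathsf T}\Pi_rM)\le\sum_{g<L_r}\max_z\Pr[G_g=z]\le2u_r^3/\eta .$$

The columns of $M$ sum to at most one. So do its rows, because the walk visits each point at most once. Hence $\|M\|\le1$. Since $D\preceq\beta_0I$ and $D\preceq\beta_rI+\Pi_r$, the $j$-th largest eigenvalue $\sigma_j$ of $A$ satisfies
$$\sigma_j\le\beta_0,\qquad\sigma_j\le\beta_r+\frac{2u_r^3}{\eta j}\quad\text{for every }r\ge0 .$$

We have $\beta_{r+1}=\beta_r^{3/2}$ and $\beta_{r+1}-\beta_{r+2}\ge\eta\beta_{r+1}/112$. Applying the last display at scale $r+2$ shows that at most $224u_{r+2}^3/(\eta^2\beta_{r+1})$ eigenvalues exceed $\beta_{r+1}$. Grouping the eigenvalues into the intervals $(\beta_{r+1},\beta_r]$ gives
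$$
\operatorname{tr}A^p\le\sum_{r\ge0}\frac{224\,u_{r+2}^3}{\eta^2}\exp\Big(-\big(p-\tfrac32\big)\frac{\eta(3/2)^r}{28}\Big).
$$

Finally, $u_{r+1}=(10\cdot2^r+1)u_r$, so $u_r\le2^{4r^2}u_0$. Consequently
$$\log\big(8q\,2^r\cdot224u_{r+2}^3/\eta^2\big)=O\big(u_0+(r+2)^2\big)=O\big(u_0(3/2)^r\big).$$
Since $u_0/\eta=O(\log(2q/\varepsilon)/\varepsilon)$, a large enough $C$ makes the $r$-th term at most $2^{-r}/(8q)$. $\square$

*Proof of Theorem 2.* Take $v_j$ and $\sigma_j$ to be the eigenvectors and eigenvalues of $A$. Lemma 10 gives the bound on the weights.

Index the degree-$k$ coefficients of $f$ by their gaps and labels. They form a vector $f_k\in(\mathbb R^n\otimes\mathbb R^{q-1})^{\otimes k}$, which is zero where the gaps sum to more than $n$.

The output of the burst stage is uniform and independent of the walk, and the increments of the walk over different gaps are independent. Conditional expectation through this stage therefore maps $f_k$ to $(M\otimes I)^{\otimes k}f_k$, with the entries whose gaps sum to more than $n$ set to zero. By (F4) and Lemma 9,
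$$\|f-\mathbb Ef\|_T^2\le n\sum_{k\ge1}\big\langle f_k,(A\otimes I)^{\otimes k}f_k\big\rangle .$$
Expanding in the eigenbasis gives (1). $\square$

### B.3 Proof of Theorem 3

We repeatedly use Bessel's inequality in the following form. If a random vector $\Psi$ satisfies $\mathbb E\Psi\Psi^{\mathsf T}\preceq cI$, then for every scalar random variable $h$,
$$|\mathbb E[h\Psi]|^2\le c\,\mathbb Eh^2. \tag{4}$$
This is Cauchy–Schwarz applied in each direction. Set
$$\zeta=\frac{\gamma^2}{100n^5},\qquad\tau=\frac{\zeta^2}{2n^2\kappa}.$$

**Cutting words.** Let $W$ be the set of nonempty words all of whose proper prefixes have weight above $\tau$. By Theorem 2, $|W|\le2nq\tau^{-p}$, and $W$ can be enumerated by depth-first search.

Read any nonempty word $a$ from the left, and cut whenever the weight of the current piece drops to $\tau$ or below. This writes $a=b_1\cdots b_t$ with every $b_l\in W$ and $\sigma(a)\le\tau^{t-1}$. Thus (1) implies
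$$
\|f-\mathbb Ef\|_T^2\le n\sum_{t\ge1}\tau^{t-1}V_t,\qquad V_t=\sum_{b_1,\dots,b_t\in W}\langle f,P_{b_1\cdots b_t}\rangle^2. \tag{5}
$$

For $0\le i<j\le n$, define $P_b^{ij}$ in the same way as $P_b$, but with $i_0=i$ and with the last index equal to $j$. It depends only on $x_{i+1:j}$, and
$$
P_{b_1\cdots b_t}=\sum_{0=j_0<j_1<\dots<j_t\le n}\ \prod_{l=1}^tP_{b_l}^{j_{l-1}j_l}. \tag{6}
$$
Let $P^{ij}=(P^{ij}_b)_{b\in W}$. The coefficient vectors of its entries are the restrictions of an orthonormal family to a common set of coordinates. Hence
$$\mathbb E_UP^{ij}=0,\qquad\mathbb E_U\big[P^{ij}(P^{ij})^{\mathsf T}\big]\preceq I.$$

**The distinguisher.** Let $\Lambda=2|W|/\zeta$. Let $E_{ij}$ be an efficiently decidable event, depending only on $x_{i+1:j}$, that holds when $|P^{ij}|^2\le\Lambda/2$ and fails when $|P^{ij}|^2>\Lambda$. Markov's inequality gives $U(E_{ij}^c)\le\zeta$. Define $\Psi_{ij}=P^{ij}\mathbf 1_{E_{ij}}$.

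The *tests* are the functions $\mathbf 1_{E_{ij}}$, the entries of $\Psi_{ij}/\sqrt\Lambda$, and the entries of $\Psi_{ij}\Psi_{ij}^{\mathsf T}/\Lambda$. All take values in $[-1,1]$.

Put $\Delta=\zeta/(|W|\Lambda)$. The algorithm estimates the mean of every test under $\mu$ and under $U$ to within $\Delta/4$, with total failure probability at most $\gamma$. It reports a watermark if some pair of estimates differs by more than $\Delta/2$. By Hoeffding's inequality and $q\le2^p$, this takes $(2n\kappa/\gamma)^{O(p)}$ time and samples.

The first claim of the theorem is immediate. For the second, it suffices to prove that $\mathrm{TV}(T\mu,TU)\le\gamma$ whenever $\kappa(\mu)\le\kappa$ and the true means of every test differ by at most $\Delta$. Assume these conditions. Then, for all $i<j$,
$$
\mu(E_{ij}^c)\le2\zeta,\qquad\mathbb E_\mu\big[\Psi_{ij}\Psi_{ij}^{\mathsf T}\big]\preceq2I,\qquad|\mathbb E_\mu\Psi_{ij}|\le2\sqrt\zeta. \tag{7}
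$$
The second bound holds because the two moment matrices differ in operator norm by at most $|W|\Lambda\Delta=\zeta$. For the third, (4) gives $|\mathbb E_U\Psi_{ij}|=|\mathbb E_U[P^{ij}\mathbf 1_{E_{ij}^c}]|\le\sqrt\zeta$, and changing $U$ to $\mu$ adds at most $\zeta$.

**The good event.** Let $\mathcal G$ be the event that every $E_{ij}$ holds and that $R_{ij}\le\kappa/\zeta$ for all $0<i<j\le n$. By (7) and Markov's inequality, $\mu(\mathcal G^c)\le3n^2\zeta$. We apply (5) to the density $f$ of the sub-probability measure $\mu\mathbf 1_{\mathcal G}$ relative to $U$.

**One piece.** By (4) and (7),
$$|\mathbb E_\mu[\mathbf 1_{\mathcal G}\Psi_{0j}]|\le2\sqrt\zeta+\sqrt{6n^2\zeta}\le5n\sqrt\zeta .$$
On $\mathcal G$ we have $P^{0j}=\Psi_{0j}$. Summing over $j$ in (6) gives $V_1\le25n^4\zeta$.

**Several pieces.** Fix $0=j_0<\dots<j_t\le n$. Let $\bar\mu$ be the product of the marginals of $\mu$ on the intervals $(j_{l-1},j_l]$. For $x\in\mathcal G$, multiplying the bounds on $R_{j_{l-1}j_l}$ for $l=2,\dots,t$ gives
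$$\mu(x_{1:j_t})\le(\kappa/\zeta)^{t-1}\,\bar\mu(x_{1:j_t}).$$
The marginal of $\mu\mathbf 1_{\mathcal G}$ on the first $j_t$ tokens therefore has a density $h$ relative to $\bar\mu$ with $0\le h\le(\kappa/\zeta)^{t-1}$ and $\mathbb E_{\bar\mu}h\le1$. In particular, $\mathbb E_{\bar\mu}h^2\le(\kappa/\zeta)^{t-1}$.

Under $\bar\mu$, the vectors $\Psi_{j_{l-1}j_l}$ are independent. By (7), the second moment matrix of their tensor product is at most $2^tI$. Applying (4) under $\bar\mu$ gives
$$
\Big|\mathbb E_\mu\Big[\mathbf 1_{\mathcal G}\bigotimes_lP^{j_{l-1}j_l}\Big]\Big|^2
=\Big|\mathbb E_{\bar\mu}\Big[h\bigotimes_l\Psi_{j_{l-1}j_l}\Big]\Big|^2\le2^t(\kappa/\zeta)^{t-1}.
$$
There are at most $n^t$ terms in (6), so $V_t\le(2n^2)^t(\kappa/\zeta)^{t-1}$. By the choice of $\tau$,
$$\sum_{t\ge2}\tau^{t-1}V_t\le2n^2\sum_{t\ge2}\zeta^{t-1}\le4n^2\zeta .$$

**Combining the bounds.** Equation (5) now gives $\|f-\mathbb Ef\|_T^2\le29n^5\zeta$. The signed measure $T(\mu\mathbf 1_{\mathcal G})-\mu(\mathcal G)\,TU$ has density $\mathbb E[f-\mathbb Ef\mid T(X)]$ relative to $TU$. Its $\ell_1$ norm is thus at most $\|f-\mathbb Ef\|_T$, and
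$$\|T\mu-TU\|_1\le2\mu(\mathcal G^c)+\sqrt{29n^5\zeta}\le6n^2\zeta+\sqrt{29n^5\zeta}\le\gamma. \qquad\square$$

**Numerical precision.** Polynomially many bits of precision suffice. The proof uses only that the $v_j$ are orthonormal, that $A\preceq\sum_j\sigma_jv_jv_j^{\mathsf T}$, and that the weights satisfy the bound in Theorem 2. Lemma 10 leaves a factor of two in that bound, so we may use an approximate eigenbasis and round the weights up to rationals. The gap between the two thresholds defining $E_{ij}$ allows approximate evaluation of $P^{ij}$. The channel can likewise be sampled with negligible statistical error.

### B.4 Proof of Theorem 4

Let $d=\mathbb E_{\mathsf{sk}}\mathrm{TV}(T\mu_{\mathsf{sk}},TU)$. Query the uniform model and run the algorithm of Theorem 3 with $\kappa=S$, as Lemma 1 permits. The distance exceeds $\gamma$ with probability at least $d-\gamma$ over the key. The distinguishing advantage is therefore at least $d-3\gamma$.

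Since $TU$ is independent of the key, soundness gives
$$\Pr[\mathsf{Detect}_{\mathsf{sk}}(T(x))=\mathsf{true}]\le d+\mathrm{negl}(\lambda),\qquad x\sim\mu_{\mathsf{sk}}. \tag{8}$$

For the first statement, take $\gamma=\lambda^{-c}$ for any constant $c$. The distinguisher runs in polynomial time, so $d\le3\lambda^{-c}+\mathrm{negl}(\lambda)$. The channel does not depend on $c$, and hence $d$ is negligible. Equation (8) bounds the detection probability.

For the second statement, use the channel with rate $\varepsilon/6$. By Markov's inequality, its script exceeds $\varepsilon n$ edits with probability at most $1/6$. Leaving the text unchanged in that event gives a channel covered by Definition 3. The left side of (8) is therefore at least $2/3-1/6=1/2$. Taking $\gamma=1/30$ gives advantage at least $2/5-\mathrm{negl}(\lambda)$. $\square$

### B.5 Proof of Corollary 5

Write $f=f_{\mathsf{sk}}$. Flip each noisy label once more with probability $1/4$. Given $x$, the label then has mean $cf(x)$, where $c=(1-2\nu)/2$.

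Let $\mu_{\mathsf{sk}}$ be the law of the input given that the label is $+1$. Its density $(1+cf)/(1+c\,\mathbb Ef)$ lies in $[1/3,3]$, as do all its marginal densities. Hence $\kappa(\mu_{\mathsf{sk}})\le27$.

Samples from $\mu_{\mathsf{sk}}$ can be obtained by filtering labeled examples. The same filter produces uniform samples when the labels are random. Thus $\mu_{\mathsf{sk}}$ is pseudorandom, and the argument of Appendix B.4 shows that
$$\|T\mu_{\mathsf{sk}}-TU\|_1=\frac{c}{1+c\,\mathbb Ef}\ \mathbb E\,\big|\mathbb E[f-\mathbb Ef\mid T(X)]\big|$$
has negligible expectation over the key. Finally, $\mathbb E_{\mathsf{sk}}|\mathbb Ef|$ is negligible, since otherwise the average label would distinguish. $\square$

## C Undetectable watermark construction

A *noisy $k$-XOR sample* for a uniform secret $s\in\{0,1\}^N$ consists of independent uniform indices $i_1,\dots,i_k\in[N]$ and the bit $s_{i_1}\oplus\dots\oplus s_{i_k}\oplus e$, where $e\sim\mathrm{Bernoulli}(1/4)$. The task is to distinguish such samples from samples whose last bit is uniform.

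**Assumption 11 (Noisy $k$-XOR).**

(a) If $k\to\infty$ and $k\le\log N$, every $\mathrm{poly}(N)$-time algorithm has negligible advantage.

(b) For every large constant $k$, every $\mathrm{poly}(N)$-time algorithm with at most $N^{k/4}$ samples has advantage $N^{-\Omega(1)}$.

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003); see Bangachev et al. (2024) for algorithms and hardness evidence. Here the equations are sparse, whereas in the assumption of Wang & Shang (2025) the secret is sparse.

### C.1 Full statement and proof of Theorem 6

Let $q\le\mathrm{poly}(\lambda)$ be a power of two and let $0<\varepsilon\le1/4$. Set
$$
\ell=\lceil\log\lambda\rceil,\qquad b=\min\{\lfloor1/(4\varepsilon)\rfloor,\ell\},\qquad k=\min\{\lfloor(b\log q-20)/36\rfloor,\ell\},
$$
$$
t=20\ell,\qquad m=2^{12\ell},\qquad N=m^3,\qquad n=2\ell bm .
$$

**Theorem 6.** *Suppose $k\ge2$. There is a PA-based scheme with $\lambda^{O(1)}$ states, where the exponent is absolute, and a polynomial-time detector, with the following properties for large $\lambda$.*

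1. *An efficient distinguisher with $Q$ queries and advantage $\delta$ yields an efficient distinguisher for noisy $k$-XOR on $N$ variables, with $Qm$ samples and advantage $\delta/t$.*
2. *On the uniform model, after any key-independent channel making at most $\varepsilon n$ edits, detection fails with probability at most $\lambda^{-k}+2^{-\Omega(\lambda)}$. The channel may read the text and may be computationally unbounded.*
3. *Every fixed string is accepted with probability $2^{-\Omega(\lambda)}$.*

*Proof.* The key consists of independent uniform tables $H_1,\dots,H_k:[N]\to\{0,1\}^t$. The automaton emits $m$ *windows*, each consisting of $2\ell$ *cells* of $b$ symbols from $[q]$.

In each window it draws a fresh uniform set $J$ of $\ell$ cells. The other cells are filled with uniform symbols. The cells in $J$ hold a *packet* of $\ell b\log q$ bits. A packet consists of $k$ uniform addresses $a_1,\dots,a_k\in[N]$, then uniform filler, and finally the tag
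$$H_1(a_1)\oplus\dots\oplus H_k(a_k)\oplus e,\qquad e\sim\mathrm{Bernoulli}(1/4)^t .$$
These parts fit, because $36\ell k+20\ell\le\ell b\log q$.

The state records the position in the window, the set $J$, the current partial address and the running XOR. These take $O(\log\lambda)$ bits. When the automaton emits $z\in[q]$, the noise is drawn uniformly from $[(z-1)/q,z/q)$. The decoder uses inverse transform sampling, so under the uniform model it outputs $z$.

The detector rejects if $|y|>2n$. Otherwise it enumerates *candidates*, each specified by a starting position, a set $J=\{j_1<\dots<j_\ell\}$, and integers $d_2,\dots,d_\ell$ with $\sum_l|d_l|\le\ell$. A candidate reads $\ell$ cells from $y$, placing the $l$-th cell $(j_l-j_{l-1})b+d_l$ positions after the start of the previous one. Candidates that leave the string are discarded. The number of candidates is at most
$$B=2n\cdot4^\ell\cdot8^\ell\le4\ell^2m\,32^\ell .$$

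A candidate *passes* if its tag equals $\bigoplus_lH_l(a_l)$. Let
$$\omega=4^{-\ell}(3/4)^t,\qquad\vartheta=\lfloor m\omega/8\rfloor .$$
Since $(3/4)^{20}\ge2^{-9}$, we have $m\omega\ge\lambda$. The detector accepts if at least $\vartheta$ candidates with distinct first addresses pass.

**Undetectability.** Given noisy $k$-XOR samples with secret $s$, draw independent uniform masks $r_1,\dots,r_k\in\{0,1\}^N$, and add $\bigoplus_lr_l(i_l)$ to each label. The result is a sample for the independent uniform tables $s\oplus r_l$. A uniform label remains uniform under this operation.

A hybrid over the $t$ tag coordinates therefore replaces all tags by uniform strings, losing a factor $t$ in advantage. The emitted symbols are then independent and uniform, so the noise is uniform on $[0,1)$. The responses then have exactly the unwatermarked distribution for every model.

**Completeness.** Call a window *fresh* if, for some $l$, its $l$-th address differs from the $l$-th address of every earlier window. All windows are fresh except with probability $m(m/N)^k\le\lambda^{-k}$. The tag of a fresh window is masked by a table entry that has not been used before.

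It follows that the joint law of the text and all pairs $(J,e)$ is within $\lambda^{-k}$ of a law in which the text is uniform and independent of those pairs. Under that law, the edit script is also independent of the pairs.

Charge each deletion or substitution to the cell containing its token. Charge each insertion to the cell of the next original token, or to the last cell if there is none. There are at most $\varepsilon n\le\ell m/2$ charges, so at least $m/2$ windows receive at most $\ell$.

Say that such a window *survives* if no cell in $J$ is charged and $e=0$. The window has at least $\ell$ uncharged cells, so it survives with probability at least $\omega$, independently of the others given the script. By a Chernoff bound, at least $m\omega/4\ge2\vartheta$ windows survive except with probability $2^{-\Omega(\lambda)}$. Under the true law, the failure probability increases by at most $\lambda^{-k}$.

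The selected cells of a surviving window appear intact in $y$. The changes in displacement between consecutive selected cells sum to at most $\ell$ in absolute value. Each surviving window therefore gives a passing candidate.

The probability that $\vartheta$ or more windows repeat an earlier first address is at most $(m^2/N)^\vartheta=2^{-\Omega(\lambda)}$. Outside this event, at least $\vartheta$ surviving windows have distinct first addresses, and the detector accepts.

**Soundness.** Fix $y$ and condition on $H_2,\dots,H_k$. Candidates with distinct first addresses pass independently, each with probability $2^{-t}$. For large $\lambda$ we have $\vartheta\ge m\omega/16$, so the acceptance probability is at most
$$
\binom B\vartheta2^{-t\vartheta}\le\Big(\frac{3B\,2^{-t}}{\vartheta}\Big)^{\vartheta}\le\Big(192\,\ell^2\big(128\,(2/3)^{20}\big)^\ell\Big)^\vartheta\le2^{-\vartheta}.
$$
The last step uses $128(2/3)^{20}<1/25$. $\square$

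For constant $k\ge2$, we have $\lambda^km\le N^{k/4}$. Under Assumption 11(b), with $k$ large enough, an efficient adversary making $\lambda^k$ queries therefore has advantage $o(1)$. This is the lower bound on the security exponent stated in Section 5.

### C.2 Proof of Corollary 7

If $\varepsilon=o(\log q)$, then $k\to\infty$ and $k\le\log N$. Theorem 6 and Assumption 11(a) give an undetectable scheme whose completeness and soundness errors are negligible.

Otherwise, $\log q/\varepsilon$ is bounded by a constant for infinitely many $\lambda$. For these $\lambda$, both $q$ and $1/\varepsilon$ are bounded. The second part of Theorem 4 then gives a polynomial-time distinguisher with advantage at least $1/3$ for infinitely many $\lambda$, against any sound and robust scheme with polynomial $n$ and $S$. Such a scheme is not undetectable. $\square$
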